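\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sm}{\widehat{M}}
\newcommand{\Rmax}{R_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Policy-Gradient Transfer by Gaussian Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the gradient-transfer theorem of Wang and Ren, which bounds the distance between the policy gradients of a plant and a simulator that run the same state estimator. We split one scalar off each Gaussian draw of the closed loop, so that a change of policy shifts one Gaussian vector and a change of environment shifts a second, independent one. The theorem then follows from the $L^1$ distance between two shifted Gaussian densities. No score martingale, relative entropy or Hellinger distance is needed. The argument uses fewer assumptions and lowers the constant from $1/\sqrt2$ to $1/\pi$. An example with two states shows that the new constant is optimal.
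\end{abstract}

\section{Introduction}

A controller trained in simulation follows the gradient of the simulated return, although its purpose is to increase the return of the plant. It is therefore useful to know how far an error in the model can move the policy gradient. For nonlinear systems with additive Gaussian noise and a shared measurable state estimator, Wang and Ren~\cite[Thm.~1]{wang2026} show that the gradient moves by at most a constant times the noise-weighted model error. We look for an elementary explanation of this fact.

The effect of model error on the return is estimated in~\cite{janner2019}, and its effect on an approximate policy gradient in~\cite{doro2020}. The only earlier proof known to us of the theorem considered here is the one in~\cite{wang2026}. There, each gradient is expressed through a sum of policy scores, whose second moment is controlled by martingale orthogonality. The relative entropy of one transition is bounded by a chain rule and data processing, and is accumulated over time by a second chain rule. It is then converted into a Hellinger distance, which is combined with the second moment to compare two expectations of an unbounded random vector.

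These steps arise because the return is differentiated before the environments are compared. If we compare two parameters in two environments and differentiate last, only the bounded reward has to be integrated. The remaining obstacle is that policy and environment interact through feedback. We remove it with a known device from the comparison of experiments~\cite{blackwell1953,hansen1974}: a Gaussian observation can be generated from a more informative one by adding noise. The formula in Lemma~\ref{lem:split} is used, with identity covariance, in~\cite{smith2022} to simulate adaptive Gaussian queries. The idea of replacing interleaved interactive systems by independent noninteractive sources comes from concurrent composition in differential privacy~\cite{vadhan2021,vadhan2023}. From~\cite{wang2026} we keep the treatment of one reward at a time and the centering of that reward. Our contribution is to apply the splitting device to gradient transfer; no result of these papers is assumed.

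The aim of this paper is a self-contained proof of the full theorem. First, we write the four expected rewards as Gaussian averages of a single bounded function. Second, we observe that their alternating sum has a product kernel, which gives the theorem with a smaller constant. Third, as a complement that the proof does not need, we show that the resulting bound is the exact worst case.

\section{Problem Formulation}\label{sec:problem}
\subsection{Plant, simulator and estimator}
We work in the setting of~\cite{wang2026}. An environment $E$ is either the plant $M$ or the simulator $\sm$, and evolves as
\begin{equation}\label{eq:env}
x_{t+1}=f_E(x_t,u_t)+w_t,\quad y_{t+1}=h_E(x_{t+1})+v_{t+1}.
\end{equation}
Here $x_t\in\R^{n_x}$, $u_t\in\U\subset\R^{n_u}$ and $y_t\in\R^{n_y}$. The noises are $w_t\sim\Nor(0,Q)$ and $v_t\sim\Nor(0,R_v)$, with $Q,R_v\succ0$. Only $f_E$ and $h_E$ depend on $E$. We write $\|\cdot\|$ for the Euclidean norm and $\|c\|_W^2=c^\top Wc$.

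\begin{assumption}[Model error]\label{ass:env}
The maps $f_E,h_E$ and a set $D_x\subseteq\R^{n_x}$ are Borel, and
\begin{align*}
\kappa_f&:=\sup_{D_x\times\U}\|f_M-f_{\sm}\|_{Q^{-1}}<\infty,\\
\kappa_h&:=\sup_{D_x}\|h_M-h_{\sm}\|_{R_v^{-1}}<\infty.
\end{align*}
Put $\kappa:=(\kappa_f^2+\kappa_h^2)^{1/2}$.
\end{assumption}

The estimator keeps a memory $m_t$ in a standard Borel space $\M$, updates it by $m_{t+1}=F(m_t,u_t,y_{t+1})$, and passes $s_t=\chi(m_t)$ to the actor. The maps $F$ and $\chi$ are Borel and otherwise arbitrary.

\subsection{Termination and return}
The pair $Z_0=(x_0,m_0)$ has law $\nu_0$ on a Borel set $D\subseteq D_x\times\M$. The run ends at the first time $\tau$ at which $x_\tau\notin D_x$ or $(x_\tau,m_\tau)\notin D$. The former test is made before $y_\tau$ is drawn. Thus $f_E$ and $h_E$ are evaluated only at states in $D_x$. Given a Borel reward $r$ with values in $[0,\Rmax]$, let $r_t=r(x_t,u_t)$ for $t<\tau$ and $r_t=0$ otherwise. For $\gamma\in(0,1)$ and $H\in\mathbb N\cup\{\infty\}$ define
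\[
V_{E,t}(\theta)=\E_{E,\theta}[r_t],\qquad
J_E^H(\theta)=\sum_{t<H}\gamma^tV_{E,t}(\theta).
\]
The parameter $\theta\in\R^p$ enters only through the actor.

\subsection{Actor}
\begin{assumption}[Actor]\label{ass:actor}
The action is $u_t=u_{\max}\odot\tanh z_t$, which lies in the open box $\U=\prod_k(-u_{\max,k},u_{\max,k})$. The latent $z_t$ is $\mu_\theta(s_t)$ plus $\Nor(0,\Sigma)$ noise, where $\Sigma=\diag(\sigma_1^2,\dots,\sigma_{n_u}^2)\succ0$. The mean $\mu_\theta(s)$ is Borel in $s$ and $C^1$ in $\theta$, and its coordinates satisfy $|\mu_{\theta,k}(s)|\le\bar\mu_k$ and $\|\nabla_\theta\mu_{\theta,k}(s)\|\le B_{1,k}$ for all $\theta$ and $s$.
\end{assumption}

All noise draws and $Z_0$ are mutually independent. In~\cite{wang2026} the mean must also have bounded continuous second derivatives in $\theta$, which we do not require. With $G^2:=\sum_kB_{1,k}^2/\sigma_k^2$, the mean value theorem in each coordinate gives
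\begin{equation}\label{eq:lip}
\|\mu_{\theta_1}(s)-\mu_{\theta_0}(s)\|_{\Sigma^{-1}}\le G\|\theta_1-\theta_0\|.
\end{equation}

\section{Policy-Gradient Transfer}\label{sec:theory}
This section separates the policy from the environment, checks that the gradients exist, and then bounds their difference. Let $\varphi$ denote the standard Gaussian density in any dimension and $\Phi$ the standard normal distribution function, and put
\[
\eta_a:=\varphi(\cdot-a)-\varphi,\qquad
\rho(s):=\Phi(s/2)-\Phi(-s/2).
\]
The function $\eta_a$ has integral zero. For $a\ne0$ it is positive exactly on the half-space $\{\alpha:a^\top\alpha>\|a\|^2/2\}$, over which its integral is $\rho(\|a\|)$. Since $\Phi'\le1/\sqrt{2\pi}$,
\begin{equation}\label{eq:L1}
\|\eta_a\|_{L^1}=2\rho(\|a\|)\le\sqrt{2/\pi}\,\|a\|.
\end{equation}

\subsection{Separating policy and environment}
\begin{lemma}[Gaussian splitting]\label{lem:split}
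Let $W\succ0$ and $\|c_1-c_0\|_{W^{-1}}\le\delta$. Put $d=(c_1-c_0)/\delta$, with $d=0$ if $\delta=0$. Then $W\succeq dd^\top$. If $i\in\{0,1\}$, and $S\sim\Nor(i\delta,1)$ and $\xi\sim\Nor(0,I)$ are independent, then
\begin{equation}\label{eq:split}
c_0+Sd+(W-dd^\top)^{1/2}\xi\ \sim\ \Nor(c_i,W).
\end{equation}
\end{lemma}
\begin{proof}
Since $\|d\|_{W^{-1}}\le1$, we have $(v^\top d)^2\le v^\top Wv$ for all $v$. The vector in \eqref{eq:split} is Gaussian with mean $c_0+i\delta d=c_i$ and covariance $dd^\top+(W-dd^\top)=W$.
\end{proof}
Note that the expression on the left of \eqref{eq:split} is the same for both values of $i$. The index acts only on the law of the scalar $S$, and this law does not involve $c_0$ or $c_1$. The two means may therefore depend on the past.

\begin{lemma}[Common integrand]\label{lem:rep}
Under Assumptions~\ref{ass:env} and~\ref{ass:actor}, fix $t\ge0$ and $\theta_0,\theta_1\in\R^p$, and write $E_0=\sm$, $E_1=M$. There are vectors $a\in\R^{t+1}$ and $b\in\R^{2t}$ with
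\begin{equation}\label{eq:ab}
\|a\|=G\sqrt{t+1}\,\|\theta_1-\theta_0\|,\qquad\|b\|=\kappa\sqrt t,
\end{equation}
and a Borel function $g$ with values in $[0,\Rmax]$, such that for all $i,e\in\{0,1\}$,
\begin{equation}\label{eq:rep}
V_{E_e,t}(\theta_i)=\iint g(\alpha,\beta)\,\varphi(\alpha-ia)\,\varphi(\beta-eb)\,d\alpha\,d\beta .
\end{equation}
For $t=0$ the variable $\beta$ is absent.
\end{lemma}
\begin{proof}
Let every entry of $a$ be $G\|\theta_1-\theta_0\|$, and let $b=(\kappa_f,\kappa_h,\dots,\kappa_f,\kappa_h)$. Take independent $X\sim\Nor(ia,I)$, $Y\sim\Nor(eb,I)$ and $Z_0\sim\nu_0$. Run the closed loop until it stops or $z_t$ has been drawn. Generate each of $z_0,x_1,y_1,z_1,\dots,z_t$ by the expression in \eqref{eq:split}, using a new independent $\xi$ and the following data:
\[
\setlength{\arraycolsep}{4pt}
\begin{array}{c|cccc}
\text{draw}&c_k\ (k=0,1)&W&\delta&S\\\hline
z_j&\mu_{\theta_k}(s_j)&\Sigma&G\|\theta_1-\theta_0\|&X_{j+1}\\
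x_j&f_{E_k}(x_{j-1},u_{j-1})&Q&\kappa_f&Y_{2j-1}\\
y_j&h_{E_k}(x_j)&R_v&\kappa_h&Y_{2j}
\end{array}
\]
The hypothesis of Lemma~\ref{lem:split} holds in the first row by \eqref{eq:lip}. It holds in the other two by Assumption~\ref{ass:env}, because the maps are evaluated only at states in $D_x$.

Each pair $(S,\xi)$ is independent of $Z_0$ and of the earlier pairs, which determine the past. Given the past, Lemma~\ref{lem:split} therefore shows that a draw has law $\Nor(c_i,W)$ in the first row and $\Nor(c_e,W)$ in the others. Hence the run has the law of environment $E_e$ under $\theta_i$.

The construction expresses $r_t$ as a Borel function of $X$, $Y$, $Z_0$ and the vectors $\xi$. Neither this function nor the law of $Z_0$ and the $\xi$'s depends on $(i,e)$. Integrating out $Z_0$ and the $\xi$'s defines $g$, and Fubini's theorem gives \eqref{eq:rep}.
\end{proof}

\subsection{Existence of the gradients}
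\begin{lemma}[Differentiability]\label{lem:diff}
Under Assumptions~\ref{ass:env} and~\ref{ass:actor}, the functions $V_{E,t}$ and $J_E^H$ are $C^1$, and $\nabla J_E^H=\sum_{t<H}\gamma^t\nabla V_{E,t}$ for all $H\in\mathbb N\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Let $\E^\circ$ refer to the run in $E$ whose latents are drawn from $\Nor(0,2\Sigma)$ regardless of the past. Let $\ell_\theta(s,\cdot)$ be the density of $\Nor(\mu_\theta(s),\Sigma)$ relative to $\Nor(0,2\Sigma)$. Then
\[
V_{E,t}(\theta)=\E^\circ\Bigl[r_t\prod_{j\le t,\ j<\tau}\ell_\theta(s_j,z_j)\Bigr].
\]
With $\zeta=\|z\|_{\Sigma^{-1}}$ and $C=\|\bar\mu\|_{\Sigma^{-1}}$, we have
\[
\ell_\theta(s,z)\le2^{n_u/2}\exp(C\zeta-\zeta^2/4),\quad
\|\nabla_\theta\ell_\theta\|\le G(\zeta+C)\ell_\theta .
\]
Thus $\ell_\theta$ and $\nabla_\theta\ell_\theta$ are bounded uniformly in $(\theta,s,z)$, and $V_{E,t}$ is $C^1$ by bounded convergence. By \eqref{eq:rep}, $|V_{E,t}(\theta_1)-V_{E,t}(\theta_0)|\le\Rmax\|\eta_a\|_{L^1}$, so \eqref{eq:L1} and \eqref{eq:ab} give $\|\nabla V_{E,t}\|\le\Rmax G\sqrt{t+1}$. The discounted series of gradients therefore converges uniformly, which justifies termwise differentiation.
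\end{proof}

\subsection{The gradient bound}
\begin{theorem}[Gradient transfer]\label{thm:transfer}
Let Assumptions~\ref{ass:env} and~\ref{ass:actor} hold. For all $\theta\in\R^p$ and $H\in\mathbb N\cup\{\infty\}$,
\begin{align}
\bigl\|\nabla J_M^H(\theta)&-\nabla J_{\sm}^H(\theta)\bigr\|\nonumber\\
&\le\Rmax G\sum_{t=1}^{H-1}\gamma^t\sqrt{\frac{2(t+1)}{\pi}}\;\rho(\kappa\sqrt t)\label{eq:exact}\\
&\le\frac{\Rmax G\kappa}{\pi}\sum_{t=1}^{H-1}\gamma^t\sqrt{t(t+1)}\label{eq:linear}\\
&\le\frac{\Rmax G\kappa}{\pi(1-\gamma)^2}.\label{eq:closed}
\end{align}
\end{theorem}
\begin{proof}
Put $\Delta_t=V_{M,t}-V_{\sm,t}$, so that $\Delta_0=0$. For $t\ge1$, take the alternating sum of the four identities \eqref{eq:rep}:
\[
\Delta_t(\theta_1)-\Delta_t(\theta_0)=\iint g(\alpha,\beta)\,\eta_a(\alpha)\,\eta_b(\beta)\,d\alpha\,d\beta .
\]
Since $\eta_a$ has integral zero, we may replace $g$ by $g-\Rmax/2$, whose absolute value is at most $\Rmax/2$. By \eqref{eq:L1} and \eqref{eq:ab},
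\begin{align*}
|\Delta_t(\theta_1)&-\Delta_t(\theta_0)|\le\tfrac12\Rmax\|\eta_a\|_{L^1}\|\eta_b\|_{L^1}\\
&\le\Rmax G\sqrt{2(t+1)/\pi}\;\rho(\kappa\sqrt t)\,\|\theta_1-\theta_0\|.
\end{align*}
This holds for all $\theta_0,\theta_1$, so the coefficient of $\|\theta_1-\theta_0\|$ bounds $\|\nabla\Delta_t\|$. Summing over $t$ with Lemma~\ref{lem:diff} gives \eqref{eq:exact}. The inequality $\rho(s)\le s/\sqrt{2\pi}$ gives \eqref{eq:linear}, and $\sum_{t\ge0}\gamma^t(t+1)=(1-\gamma)^{-2}$ gives \eqref{eq:closed}.
\end{proof}

Note that \cite[Thm.~1]{wang2026} consists of \eqref{eq:linear} and \eqref{eq:closed} with $\sqrt2$ in place of $\pi$, and is therefore contained in Theorem~\ref{thm:transfer}. The estimator and the stopping rule are absorbed into $g$, of which only the range is used. This explains why the accuracy of the estimator plays no role. Also note that Lemma~\ref{lem:rep} relies on uniform error bounds, so we do not rederive the separate occupancy-weighted estimate~\cite[Cor.~1]{wang2026}.

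\section{Worst-Case Evaluation}\label{sec:sharp}
No lower bound accompanies the theorem in~\cite{wang2026}. The proof above suggests one, namely a reward that detects the sign of $\eta_a\eta_b$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\Rmax,G,\kappa>0$, $\gamma\in(0,1)$ and $H$. The supremum of $\|\nabla J_M^H(0)-\nabla J_{\sm}^H(0)\|$ over the systems of Section~\ref{sec:problem} with these constants equals the right-hand side of \eqref{eq:exact}. The same holds under the assumptions of~\cite{wang2026}.
\end{proposition}
\begin{proof}
Take the state $x=(q,\omega)\in\R^2$ with $x_0=0$, a one-point memory, $h_E=0$, $R_v=1$ and no stopping. Let $u=\tanh z$ be scalar, with $\Sigma=1$ and $\mu_\theta=\tanh(G\theta)$ for $\theta\in\R$. This mean is bounded, its first derivative is bounded by $G$, and its second derivative is bounded and continuous. For $\varepsilon>0$ let $Q=\diag(\varepsilon^2,1)$ and
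\begin{align*}
f_E(x,u)&=(q+\artanh u,\ \omega\pm\kappa/2),\\
r(x,u)&=\Rmax\mathbf 1\{(q+\artanh u)\,\omega>0\},
\end{align*}
with the plus sign for $M$ and the minus sign for $\sm$. The model error is $\kappa$. For $t\ge1$ the variables
\begin{align*}
q_t+z_t&\sim\Nor\bigl((t+1)\mu_\theta,\ t+1+\varepsilon^2t\bigr),\\
\omega_t&\sim\Nor(\pm\kappa t/2,\ t)
\end{align*}
are independent, and $\E\sgn\omega_t=\pm\rho(\kappa\sqrt t)$. Almost surely $r_t=\tfrac12\Rmax(1+\sgn(q_t+z_t)\sgn\omega_t)$, so
\[
\Delta_t(\theta)=\Rmax\,\rho(\kappa\sqrt t)\Bigl[2\Phi\Bigl(\frac{(t+1)\mu_\theta}{\sqrt{t+1+\varepsilon^2t}}\Bigr)-1\Bigr].
\]
Differentiating at zero gives
\[
\Delta_t'(0)\ge\frac{\Rmax G}{\sqrt{1+\varepsilon^2}}\sqrt{\frac{2(t+1)}{\pi}}\;\rho(\kappa\sqrt t).
\]
Sum over $t$ with Lemma~\ref{lem:diff} and let $\varepsilon\to0$.
\end{proof}
Note that $\rho(s)/s\to1/\sqrt{2\pi}$ as $s\to0$. By dominated convergence, the ratio of \eqref{eq:exact} to \eqref{eq:linear} tends to one as $\kappa\to0$, so $1/\pi$ is optimal in \eqref{eq:linear} for every $\gamma$ and every $H\ge2$. Since $\sum_{t\ge1}\gamma^t\sqrt{t(t+1)}\ge\gamma(1-\gamma)^{-2}$, it is also the least constant for which \eqref{eq:closed} holds for all $\gamma$.

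\section{Conclusion and Future Work}
We have reduced the gradient-transfer theorem of~\cite{wang2026} to the integral of one bounded function against a product of two differences of Gaussian densities. The reduction covers every measurable estimator and every horizon, needs one parameter derivative of the actor, and gives the exact worst-case discrepancy. Whether a similar construction can handle occupancy-weighted model errors is left for future work.

\end{document}
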